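# RESTARTED GMRES AUGMENTED WITH EIGENVECTORS MAY NEVER FIND ONE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Restarted GMRES with $m$ Krylov vectors and $k$ harmonic Ritz vectors per run is studied in exact arithmetic for $A=I-\rho T$, where $\|T\|\le1$ and $0<\rho<1$. Suppose the right-hand side has weight on eigenvalues spread finely enough around the circle $|\lambda-1|=\rho$. Then no search space ever contains an accurate eigenvector, and the residual norm stays within a constant factor of the bound for Richardson iteration. This applies to Morgan's circle example at all sufficiently large orders. For unitary $T$, the states in which the method reduces to Richardson iteration are parametrized, and their stability is governed by the norm of an $m$ by $m$ Toeplitz matrix. Attracting states exist with $2m+k+1$ eigenvalues. So the failure occurs for open sets of right-hand sides, even on normal matrices for which one exact eigenvector would give a convergence factor bounded away from one as $\rho\to1$.

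**Key words.** GMRES, deflated restarting, harmonic Ritz values, shifted unitary matrices, Clark measures

**AMS subject classifications.** 65F10, 65F15, 30J10

## 1. Introduction.

Morgan [11] proposed to accelerate restarted GMRES for

$$Ax=b \tag{1}$$

by carrying approximate eigenvectors from one run to the next. In one of his experiments these vectors stop improving, although the matrix is normal and its eigenvalues have positive real parts. We ask whether such a stall can be permanent, and what the method is doing while it lasts. This section describes the method, the experiment, and earlier work. Section 2 proves permanent stalling for eigenvalues spread around a circle. Section 3 describes stalled states and their stability, and §4 gives examples.

Let $m,k\ge1$ and $l=m+k$. Write $\mathcal K_l(A,s)=\mathrm{Span}\{s,As,\dots,A^{l-1}s\}$.

**GMRES with eigenvectors**

1. *Start:* Let $x_0=0$, $j=1$, and $W=\mathcal K_l(A,b)$.
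2. *Minimize:* Choose $x_j\in x_{j-1}+W$ to minimize the norm of $r_j=b-Ax_j$.
3. *Select:* Find the harmonic Ritz pairs, which satisfy $y\in W$ and $Ay-\theta y\perp AW$. Retain the $k$ pairs with smallest $|\theta|$ and discard the other $m$.
4. *Restart:* Let $W=\mathrm{Span}\{y_1,\dots,y_k,r_j,Ar_j,\dots,A^{m-1}r_j\}$, increase $j$, and go to 2.

The method is mathematically equivalent to GMRES-IR [12] and GMRES-DR [13]. We use exact complex arithmetic. Ties are broken arbitrarily, and principal vectors are used for a repeated $\theta$. For real data this agrees with the real implementation as long as no conjugate pair is split.

In [11, Example 5] the matrix is normal, with $n$ eigenvalues equally spaced on the circle $|\lambda-1|=0.99$. For $n=100$ the method works well. For $n=200$ the residual norm of the approximation to the smallest eigenpair is $0.026$ after ten runs and is no better thirty runs later. Morgan attributes this to the closer spacing of the eigenvalues.

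The bounds in [11], [14] assume that the added vectors have a given accuracy, and [16] treats a deflation space chosen in advance. These results do not say whether the method will produce such vectors. On the negative side, matrices can be constructed with prescribed harmonic Ritz values during finitely many steps or runs of GMRES [5], [6]. The restarted Arnoldi eigensolver can lose a wanted eigenvector from specially chosen starting vectors [7], also for a normal matrix [2]. The long-term behavior of restarted methods that retain no vectors is studied in [4], [8], [18].

The failure found here lasts for all runs, survives perturbation of $b$, and occurs for the matrices of Morgan's own example. The discarded harmonic Ritz values move to the center of the circle. Used as shifts, they then damp all eigencomponents on the circle equally, so the retained vectors have no way to improve.

The connection between shifted unitary matrices and orthogonal polynomials on the circle is well known [10], and the extremal problem behind our lower bound is Szegő's [17]. Controlling successive restart polynomials through a monotone quantity is an idea from the work on Forsythe's conjecture [4], [8]. Section 3 uses results of Clark [3] and Sarason [15].

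## 2. Eigenvalues spread around a circle.

Throughout,

$$A=I-\rho T,\qquad \|T\|\le1,\qquad 0<\rho<1 .$$

Write the eigenvalues on the circle $|\lambda-1|=\rho$ as $1-\rho/z$, with $|z|=1$. Since $T$ is a contraction, their eigenspaces reduce $T$. Let $\mu$ be the measure whose mass at $z$ is the squared norm of the orthogonal projection of $b$ on the corresponding eigenspace. We assume that $\mu$ has at least $l+1$ atoms.

For a polynomial $q=\sum q_tz^t$ of degree at most $d$, put $[q]_d=\sum q_tT^{d-t}b$. Let $\|q\|_2^2=\sum|q_t|^2$, and let $\|q\|_\infty$ be the maximum of $|q|$ on the unit circle. Then

$$\int|q|^2d\mu\le\big\|[q]_d\big\|^2\le\|q\|_\infty^2\|b\|^2. \tag{2}$$

The first inequality is an equality if $T$ is unitary. The second is von Neumann's inequality.

Write each harmonic Ritz value as $\theta=1-\rho\zeta$, and let

$$e_\zeta(z)=\frac{1-\zeta z}{1-\zeta\rho}.$$

Let $g_j$ and $h_j$ be the products of the $e_\zeta$ over the values retained and discarded in run $j$. Put

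$$f_j=g_jh_j,\qquad H_j=h_1\cdots h_j,\qquad F_j=g_jH_j,\qquad g_0=H_0=F_0=1 .$$

The Krylov structure in the first lemma is due to Morgan [12]. We include the short proof.

**LEMMA 1.** *Run $j$ searches $\mathcal K_l(A,s_{j-1})$, where $s_j=\rho^{mj}[H_j]_{mj}$, and its residual is $r_j=\rho^{mj+k}[F_j]_{mj+k}$. The polynomial $f_j$ minimizes $\|[fH_{j-1}]_{mj+k}\|$ subject to $\deg f\le l$ and $f(\rho)=1$. If $y$ is a unit harmonic Ritz vector for $1-\rho\zeta$ and $\sigma=y^*Ty$, then*

$$1-|\zeta|^2\ge\frac{1-\rho}{1+\rho}\,\|Ty-\sigma y\|^2>0. \tag{3}$$

*Proof.* Assume inductively that $W=\mathcal K_l(A,s)$ and $r_{j-1}=\varphi(A)s$, with $\deg\varphi\le k$ and $\varphi(0)=1$. Assume also that $s$ has a nonzero component at every atom of $\mu$, so that $\dim\mathcal K_{l+1}(A,s)=l+1$. Then $r_j=p(A)s\ne0$, where $p$ is the GMRES polynomial for $l$ steps from $s$. Its degree is exactly $l$. Otherwise $r_j\in W$ and $r_j^*Ar_j=0$, which is impossible because $\rho<1$.

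If $p(\theta)=0$, applying $p(\lambda)/(1-\lambda/\theta)$ to $s$ gives a vector $y\in W$ with $Ay-\theta y=-\theta r_j\perp AW$. So the zeros of $p$ are the harmonic Ritz values. Normalize $y$ and let $\tau=\|Ty\|^2$. Orthogonality to $Ay$ gives

$$\zeta=\frac{\sigma-\rho\tau}{1-\rho\bar\sigma},\qquad |\sigma|^2\le\tau\le1 .$$

This expression is affine in $\tau$, so $|\zeta|\le\max\{|\sigma|,\,|\sigma-\rho|/|1-\rho\sigma|\}$. Also

$$1-\frac{|\sigma-\rho|^2}{|1-\rho\sigma|^2}=\frac{(1-\rho^2)(1-|\sigma|^2)}{|1-\rho\sigma|^2},\qquad 1-|\sigma|^2\ge\|Ty-\sigma y\|^2 .$$

The last quantity is positive because $\dim\mathcal K_{l+1}(A,s)=l+1$. This proves (3).

Factor $p=\varphi_+\psi$ according to the retained and discarded zeros, with both factors equal to one at zero. The retained vectors span $\mathcal K_k(A,\psi(A)s)$, and $r_j=\varphi_+(A)\psi(A)s$. So the next space is $\mathcal K_l(A,\psi(A)s)$. By (3), $\psi$ has no zero on the circle, and the induction continues. The formulas follow from the substitution $p(1-\rho w)=(\rho w)^lf(1/w)$, under which a factor $1-\lambda/\theta$ becomes $\rho w\,e_\zeta(1/w)$. ∎

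Let $E_0=\|b\|^2$ and $E_j=\rho^{-2(mj+k)}\|r_j\|^2$ for $j\ge1$. The polynomial $g_j$ is admissible in run $j+1$. Pythagoras' theorem, $\|T\|\le1$, and (2) therefore give

$$E_{j+1}+\int|F_{j+1}-F_j|^2d\mu\le E_j,\qquad j\ge0. \tag{4}$$

In particular $\|r_j\|\le\rho^{mj+k}\|b\|$, which is the bound for Richardson iteration with the same number of matrix-vector products. The first theorem shows that the method can be held near this bound forever.

**THEOREM 1.** *Fix $\rho$, $m$, $k$, and $0<\gamma'<\gamma$. There are $N$ and $\delta>0$, depending only on these five numbers, with the following property. Suppose $\|T\|\le1$, $b\neq0$, and*

$$\int|q|^2d\mu\ge\gamma\|b\|^2\|q\|_2^2\qquad\text{whenever }\deg q\le N. \tag{5}$$

*Then the following statements hold.*

(a) *In every run, every unit vector $y\in W$ satisfies $\|Ay-\nu y\|\ge\delta$ for all $\nu\in\mathbb C$. Every harmonic Ritz value satisfies $|\theta-1|\le\rho(1-\delta)$.*

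(b) *For all $j\ge1$,*

$$\sqrt{\gamma'(1-\rho^2)}\;\rho^{mj+k}\le\frac{\|r_j\|}{\|b\|}\le\rho^{mj+k}, \tag{6}$$

*and $\|r_{j+1}\|/\|r_j\|\to\rho^m$.*

(c) *The discarded harmonic Ritz values tend to $1$ as $j\to\infty$.*

Condition (5) is a lower bound for one Toeplitz matrix of order $N+1$, and $N$ does not depend on the order of $A$. While $mj+k\le N$, the lower bound in (6) is Szegő's and holds for any polynomial method. The point is that it holds for all $j$, whereas full GMRES terminates.

Normalize $\|b\|=1$. We will prove by induction on $j$ that

$$\int|qH_j|^2d\mu\ge\gamma'\|qH_j\|_2^2\qquad\text{whenever }\deg q\le l. \tag{7}$$

The main step is to show that the shifts have a bounded total effect as long as (7) holds. Below, $C$ and $D$ denote constants that depend only on $\rho,m,k,\gamma'$. The value of $C$ may change from line to line.

**LEMMA 2.** *Suppose (7) holds for $0\le j\le J$. Let $Z_J$ list the $\zeta$'s discarded in runs $1,\dots,J$. Then*

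$$\sum_{\zeta\in Z_J}|\zeta|^{2l}\le C. \tag{8}$$

*Moreover $H_J=QG$ for polynomials with $\deg Q\le D$ and $C^{-1}\le|G(z)|\le C$ on $|z|\le3/2$.*

*Proof.* Let $\varepsilon_j=\|F_{j+1}-F_j\|_2$. Since $F_j=g_jH_j$ and $F_{j+1}-F_j=(f_{j+1}-g_j)H_j$, (4) and (7) give

$$\|F_j\|_2^2\le1/\gamma'\quad(j\le J),\qquad \sum_{j=0}^J\varepsilon_j^2\le1/\gamma'. \tag{9}$$

*Power sums.* Fix $\sqrt\rho<R<R'<R''<1$. For any polynomial, $|F(z)|\le\|F\|_2/\sqrt{1-|z|^2}$ in the unit disk. By (3), $\log|F_j|$ is harmonic in that disk. It vanishes at $\rho$, and by (9) it is at most $C$ on $|z|\le R''$. Harnack's inequality gives $\big|\log|F_j|\big|\le C$ on $|z|\le R'$. Each factor of $g_j$ is bounded above and away from zero there. Hence

$$\big|\log|H_j(z)|\big|\le C\qquad(|z|\le R',\ j\le J). \tag{10}$$

It follows that $|H_J'/H_J|\le C$ on $|z|\le R$. Now $H_J'/H_J=-\sum_{t\ge1}S_tz^{t-1}$, where $S_t=\sum_{\zeta\in Z_J}\zeta^t$. Cauchy's estimate gives

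$$|S_t|\le CR^{-t}. \tag{11}$$

*Motion of the harmonic Ritz values.* Let $1\le j\le J$. By (10), the polynomial $f_{j+1}-g_j=(F_{j+1}-F_j)/H_j$ is at most $C\varepsilon_j$ on $|z|=R$. So its coefficients are at most $C\varepsilon_j$.

The polynomials $z^lf_{j+1}(1/z)$ and $z^lg_j(1/z)$ have all their zeros in the unit disk. Their leading coefficients are bounded above and away from zero. By Ostrowski's theorem [1, Chapter VIII], their zeros can be paired within a distance $\eta_j=C\varepsilon_j^{1/l}$. Thus the harmonic Ritz values of run $j+1$ can be paired, within $\eta_j$, with the $k$ values retained in run $j$ together with $m$ copies of $1$. By (9), $\sum_{j\le J}\eta_j^{2l}\le C$.

*Location of the discarded values.* Let $a_1^{(j)}\le\dots\le a_l^{(j)}$ be the moduli of the harmonic Ritz values in run $j$, and put $a_i^{(j)}=0$ for $i\le0$. The pairing shows that

$$a_{k+1}^{(j+1)}\ge1-\eta_j,\qquad a_i^{(j+1)}\le\max\{a_{i-m}^{(j)},1\}+\eta_j .$$

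Apply the second inequality $d=\lceil l/m\rceil$ times. For $d\le j\le J$, every $\theta$ discarded in run $j+1$ then satisfies

$$\big||\theta|-1\big|\le\eta_j+\dots+\eta_{j-d+1}.$$

We always have $1-\rho\le|\theta|\le2$, so the first $d$ runs contribute a bounded amount to the following sum. Therefore

$$\sum_{\zeta\in Z_J}\big|\log|1-\rho\zeta|\big|^{2l}\le C. \tag{12}$$

*Ruling out cancellation.* By (12), the discarded values lie close to the arc $|\theta|=1$. We use a function whose real part is positive along that arc, except at $\theta=1$. Let $\xi(\zeta)=i\log(1-\rho\zeta)$. It is analytic for $|\zeta|\le R^{-2}<1/\rho$, and $\xi(0)=0$. So $\xi^{2l}=\sum_{t\ge1}\alpha_t\zeta^t$ with $|\alpha_t|\le CR^{2t}$. By (11),

$$\Big|\sum_{\zeta\in Z_J}\xi(\zeta)^{2l}\Big|\le\sum_t|\alpha_t||S_t|\le C. \tag{13}$$

Every complex number $\xi$ satisfies

$$|\xi|^{2l}\le2\,\mathrm{Re}\,\xi^{2l}+C\,|\mathrm{Im}\,\xi|^{2l}.$$

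Indeed, the first term suffices if $\xi$ makes an angle at most $\pi/(6l)$ with the real axis. Otherwise $|\xi|\le|\mathrm{Im}\,\xi|/\sin(\pi/(6l))$. In our case $\mathrm{Im}\,\xi=\log|1-\rho\zeta|$ and $|\zeta|\le2|\xi|/\rho$. Summing over $Z_J$ and using (12) and (13) proves (8).

*Factorization.* By (8), at most $D$ members of $Z_J$ have $|\zeta|>1/2$. Let $Q$ be the product of their factors $e_\zeta$, and let $G$ be the product of the remaining factors. Let $S_t'$ be the power sums of the remaining $\zeta$'s. For $t<2l$ we have $|S_t'|\le|S_t|+D\le C$. For $t\ge2l$, (8) gives $|S_t'|\le C2^{-t}$. Hence

$$\log G(z)=-\sum_{t\ge1}S_t'\,\frac{z^t-\rho^t}{t}$$

is bounded by $C$ on $|z|\le3/2$. ∎

*Proof of Theorem 1.* Choose $\epsilon\in(0,1)$ with $\gamma(1-\epsilon)^2/(1+\epsilon)^2\ge\gamma'$. By Cauchy's estimate there is an $N'$ with the following property. For every $G$ obeying the bounds of Lemma 2, the Taylor polynomial $\tilde G$ of degree $N'$ satisfies $|\tilde G-G|\le\epsilon|G|$ on the unit circle. Set $N=N'+D+2l$.

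For $j=0$, (7) follows from (5), which also shows that $\mu$ has at least $l+1$ atoms. Suppose (7) holds up to $J$, and let $\deg q\le l$. Then $qH_{J+1}=PG$, where $P=qh_{J+1}Q$ has degree at most $D+2l$. Applying (5) to $P\tilde G$ gives

$$\int|PG|^2d\mu\ge\frac{\gamma\|P\tilde G\|_2^2}{(1+\epsilon)^2}\ge\gamma'\|PG\|_2^2 .$$

So (7), and with it Lemma 2, holds for all $J$. Part (c) follows from (8).

For (b), use (2), (7), and $F_j(\rho)=1$ to get $E_j\ge\gamma'\|F_j\|_2^2\ge\gamma'(1-\rho^2)$. By (4), $E_j$ decreases to a positive limit.

For (a), a vector in the search space of run $J+1$ has the form $y=[qH_J]_{mJ+l-1}$ with $\deg q<l$. The norm $\|Ty-\nu y\|$ is least at the Rayleigh quotient, so we may assume $|\nu|\le1$. By (2), (7), and Lemma 2,

$$\|y\|\le C\|qQ\|_\infty,\qquad \|Ty-\nu y\|=\big\|[(1-\nu z)qH_J]_{mJ+l}\big\|\ge C^{-1}\|(1-\nu z)qQ\|_2 .$$

By compactness, $\|(1-\nu z)P\|_2\ge C^{-1}\|P\|_\infty$ for $|\nu|\le1$ and $\deg P\le D+l$. This proves the first assertion of (a), and (3) gives the second. ∎

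## 3. Stalled states and their stability.

Theorem 1 needs many eigenvalues on the circle, and then even exact deflation of a few of them may be of little use. We next show that the same stall occurs with few eigenvalues.

Let $T$ be unitary, and let $\mu$ have $n\ge l+1$ atoms. By Lemma 1, a run minimizes $\int|f|^2d\mu$ and replaces $\mu$ by $|h|^2\mu$.

Call $\mu$ a *Richardson state* if all the discarded values equal $1$ and all the retained values have $|\theta|<1$. In that case $h=1$, so $\mu$ and the harmonic Ritz values never change, and

$$r_{j+1}=(I-A)^mr_j,\qquad j\ge1.$$

By (3) the retained values lie inside the circle, so they are not eigenvalues.

Nearby measures on the same atoms have the form $e^x\mu$ with $x\in\mathbb R^n$. Call the state *attracting* if the iterates from every sufficiently small $x$ converge geometrically to a Richardson state $e^{x_\infty}\mu$, with $\|x_\infty\|=O(\|x\|)$. Call it *unstable* if, with $x$ taken modulo constants, some neighborhood of $0$ is left by orbits that start arbitrarily close to $0$.

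An attracting state gives an open set of right-hand sides on which $\|r_j\|/\rho^{mj}$ has a positive limit. On this set the retained values converge to points outside the spectrum. The measures stay comparable to $\mu$, so by compactness the eigenvector residual norms stay bounded away from zero.

We need some standard facts [9]. Let $\omega(z)=(z-\rho)/(1-\rho z)$, and let $H^2$ be the Hardy space of the disk in the variable $\omega$. For a finite Blaschke product $B$ with zeros $a_1,\dots,a_d$ in the variable $z$, let $K_B=H^2\ominus BH^2$. Then

$$\omega K_B=\Big\{\frac{(z-\rho)q(z)}{\prod(1-\bar a_iz)}:\ \deg q<d\Big\}. \tag{14}$$

(i) (Clark [3].) The formula

$$\int\frac{d\pi(t)}{1-\omega(z)\overline{\omega(t)}}=\frac1{1-\omega(z)B(z)} \tag{15}$$

gives a bijection between probability measures $\pi$ with $n$ atoms on the unit circle and Blaschke products $B$ of degree $n-1$. The atoms are the solutions of $\omega B=1$. Restriction to the atoms maps $\mathbb C\oplus\omega K_B$ unitarily onto $L^2(\pi)$.

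(ii) Let $K=K_{z^m}$, and let $\hat X$ be the compression to $K$ of multiplication by $X\in H^\infty$. The map $X\mapsto\hat X$ is multiplicative and depends only on $X$ modulo $z^m$. So $\hat X$ is defined for any $X$ analytic at $0$. The map $\mathcal J\phi=z^m\overline{\omega\phi}$ is an antilinear isometric involution of $K$, and $\mathcal J\hat X\mathcal J=\hat X^*$.

(iii) (Carathéodory–Fejér, Sarason [15].) The norm $\|\hat X\|$ is the minimum of $\|Y\|_\infty$ over $Y\in H^\infty$ with $X-Y=O(z^m)$. It equals the spectral norm of the $m$ by $m$ lower triangular Toeplitz matrix formed from the Taylor coefficients of $X$ at $z=0$.

Subtract $1$ from (15) and divide by $\omega(z)$. The right-hand side becomes $B/(1-\omega B)$. Evaluate both sides, with derivatives according to multiplicity, at the zeros of a finite Blaschke product $B_1$. The conjugates of the resulting integrands span $\omega K_{B_1}$. Hence

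$$\int v\,d\pi=0\ \text{ for all }v\in\omega K_{B_1}\quad\Longleftrightarrow\quad B_1\text{ divides }B. \tag{16}$$

**THEOREM 2.** *Let $T$ be unitary. Let $\zeta_1,\dots,\zeta_k$ satisfy $|\zeta_i|<1$ and $|1-\rho\zeta_i|<1$, and put*

$$g=\prod_{i=1}^k e_{\zeta_i},\qquad B_g=\prod_{i=1}^k\frac{z-\bar\zeta_i}{1-\zeta_iz}.$$

*A measure $\mu$ with $n\ge l+1$ atoms is a Richardson state with retained values $1-\rho\zeta_i$ if and only if the Blaschke product of $\pi=|g|^2\mu/\int|g|^2d\mu$ factors as $B=z^mB_gB_*$, with $B_*$ a Blaschke product. In that case, let $M$ be the $m$ by $m$ lower triangular Toeplitz matrix of $B_*/B_g$.*

(a) *If $\|M\|<1$, the state is attracting.*

(b) *If $\|M\|>1$, the state is unstable.*

(c) *If $n\le2m+k$, then $\|M\|\ge1$, with strict inequality unless $B_g$ divides $B_*$.*

*Proof.* Let

$$V=\omega K_{z^mB_g},\qquad V_0=\omega K,\qquad V_g=\omega K_{B_g}.$$

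No $\zeta_i$ is zero, so $V$ is the direct sum of $V_0$ and $V_g$. By (14), the admissible polynomials $f$ are exactly $g(1+v)$ with $v\in V$. So $g$ is the minimizer if and only if $\pi$ annihilates $V$. The first assertion now follows from (16).

*Linearization.* For the measure $e^x\mu$, the minimizer $g(1+v)$ is determined by

$$\int(1+v)\,\bar v_1\,e^x\,d\pi=0\qquad\text{for all }v_1\in V.$$

Thus $v$ is real analytic in $x$, and $v=-P_Vx+O(\|x\|^2)$, where $P_V$ is the orthogonal projection in $L^2(\pi)$.

For small $x$, there are $k$ values of $\zeta$ near the $\zeta_i$ and $m$ values near $0$, and the first group is retained. The groups are separated, so the two factors of $f$ depend analytically on $x$. Write them as $g(1+v_g)$ and $h=1+u(x)$, with $v_g\in V_g$ and $u(x)\in V_0$. To first order, $v=u+v_g$. So the derivative of $u$ at $0$ is $L=-\Pi P_V$, where $\Pi$ projects $V$ onto $V_0$ along $V_g$.

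One run takes $x$ to $x^+=x+2\,\mathrm{Re}\log(1+u)$, where $u=u(x)$. Since $\Pi P_Vu=u$,

$$u(x^+)=\mathcal Lu+O(\|x\|\,\|u\|),\qquad \mathcal Lu=u+L(u+\bar u)=-\Pi P_V\bar u. \tag{17}$$

*The map $\mathcal L$.* Write $u=\omega\phi$ with $\phi\in K$. On the atoms $\omega B=1$, so

$$\bar u=\omega B\,\overline{\omega\phi}=\omega\,B_gB_*\mathcal J\phi .$$

The right-hand side lies in $\omega K_B$. By (i), its projection on $V$ can be computed in $H^2$. The decomposition $K_{z^mB_g}=K_{B_g}\oplus B_gK$ is orthogonal, so

$$P_V\bar u=\omega B_g\chi,\qquad \chi=\hat B_*\mathcal J\phi .$$

To apply $\Pi$, write $B_g\chi=\phi_0+\phi_g$ with $\phi_0\in K$ and $\phi_g\in K_{B_g}$. Multiply by $\bar B_g$ and project onto $H^2$. This annihilates $\phi_g$ and gives $\chi=(\hat B_g)^*\phi_0$. The operator $\hat B_g$ is invertible because $B_g(0)\ne0$. So $\mathcal L$ acts by

$$\phi\mapsto-\big((\hat B_g)^*\big)^{-1}\hat B_*\mathcal J\phi .$$

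By (ii), in the coordinate $(\hat B_g)^*\phi$ this map is $-\hat X\mathcal J$, where $X=B_*/B_g$. Its square is $\hat X\hat X^*$. By (iii), the real-linear map $\mathcal L$ has spectral radius $\|M\|$, and it has norm $\|M\|$ in this coordinate.

*Part* (a). Use this norm on $V_0$, and take $\|M\|<\kappa<1$. By (17), on a small ball around $0$ we have, for some constant $c$,

$$\|u(x^+)\|\le\kappa\|u(x)\|,\qquad \|x^+-x\|\le c\|u(x)\|,\qquad\|u(x)\|\le c\|x\| .$$

An orbit that starts close enough to $0$ therefore stays in the ball and moves a total distance of at most $c^2\|x\|/(1-\kappa)$. It converges geometrically to a point where $u=0$, which is a Richardson state.

*Part* (b). Let $\mathcal Ru=u+\bar u$. The derivative of $x\mapsto x^+$ at $0$ is $I+\mathcal RL$, while $\mathcal L=I+L\mathcal R$. These maps have the same eigenvalues other than $1$. Constant vectors are fixed by the derivative, so an eigenvalue of modulus $\|M\|>1$ survives modulo constants. Instability follows from the linearization theorem for maps.

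*Part* (c). Here $\deg B_*=n-1-l<m$. Suppose $\|M\|\le1$. By (iii) there is a $Y$ with $\|Y\|_\infty=\|M\|$ such that $B_*-YB_g$ vanishes to order $m$ at $0$. For $0<t<1$, Rouché's theorem shows that $B_*-tYB_g$ has exactly $\deg B_*$ zeros in the disk. Let $t\to1$. Hurwitz's theorem forces $B_*=YB_g$. So $B_g$ divides $B_*$, and $\|M\|=\|Y\|_\infty=1$. ∎

If $z^m$ divides $B_*$, then $M=0$. This gives attracting states, first at the smallest order allowed by (c), and then for the matrices in [11].

**THEOREM 3.** *Let $0<\rho<1$ and $m,k\ge1$.*

(a) *Let $\theta_1,\dots,\theta_k$ be any points with $|\theta_i-1|<\rho$ and $|\theta_i|<1$. There is a normal matrix of order $2m+k+1$, with spectrum on $|\lambda-1|=\rho$ and containing $1-\rho$, that has an attracting Richardson state with these retained values. If $|\theta_i-1|\le\rho/3$ for all $i$, then every other eigenvalue $1-\rho/z$ has $|\arg z|\ge\pi/(2l)$.*

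(b) *Let $n$ be even and $n>4m+2k$. A normal matrix with eigenvalues $1-\rho z$, where $z$ runs over the $n$th roots of unity, has an attracting Richardson state. The state can be chosen invariant under conjugation, with distinct real retained values.*

*Proof.* For (a), put $\zeta_i=(1-\theta_i)/\rho$. Let $B$ be the unimodular multiple of $z^{2m}B_g$ with $B(1)=1$. Take $\pi$ from (15) and $\mu=\pi/|g|^2$. There are $2m+k+1$ atoms, one of them is $z=1$, and $M=0$.

The argument of $\omega B$ changes by $2\pi$ between consecutive atoms. Along an arc of length $\alpha\le\pi$ starting at $1$, the argument of $\omega$ changes by at most $\pi$. If all $|\zeta_i|\le1/3$, the argument of $B$ changes by at most $(2m+2k)\alpha$. So an atom can occur only when $\alpha\ge\pi/(2l)$.

For (b), let $d=2m+k<n/2$. Give each $n$th root of unity $z$ the weight

$$\frac1n\sum_{s=-n/2}^{n/2-1}\rho^{|s|}z^s=\frac{(1-\rho^2)(1-\rho^{n/2}z^{n/2})}{n\,|1-\rho z|^2}>0 .$$

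This measure has moments $\int z^sd\pi=\rho^s$ for $0\le s\le d$. So when $g=1$ it solves

$$\int d\pi=1,\qquad\int\frac{(z-\rho)z^s}{g(z)}\,d\pi=0\quad(0\le s<d). \tag{18}$$

These are $2d+1$ real linear equations for the weights. They have full rank at $g=1$, because a nonzero trigonometric polynomial of degree at most $d$ cannot vanish at $n>2d$ points. Hence (18) has a positive solution for all small $\zeta_i$.

Take the $\zeta_i$ small, positive, and distinct, and average the solution with its reflection in the real axis. By (14) and (16), $z^{2m}B_g$ divides $B$. So $\mu=\pi/|g|^2$ is a Richardson state with $M=0$. ∎

## 4. Examples.

*Example* 1. In [11, Example 5], the matrix is real and block diagonal, $\rho=0.99$, and $b$ has all entries equal to one. The measure $\mu$ gives unit mass to each $n$th root of unity. So (5) holds with $\gamma=1$ once $n>N$, and Theorem 1 shows that the stall is permanent for all sufficiently large $n$.

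We have not computed $N$, so the theorem does not certify the particular order $n=200$. However, Table 1 compares the residual norms published in [11, Table 5] with $\sqrt{1-\rho^2}\,\rho^{mj+k}\|b\|$. This is the lower bound (6) in the limit $\gamma'\to1$. They agree to about ten percent, up to polynomial degrees of more than four times the order of the matrix.

TABLE 1. *Residual norms for $n=200$ and $k=4$.*

| $m$ | | 10 runs | 20 runs | 30 runs | 40 runs |
|---|---|---|---|---|---|
| 21 | reported in [11] | 0.25 | 0.030 | 0.0036 | 0.00044 |
| 21 | formula | 0.23 | 0.028 | 0.0034 | 0.00041 |
| 17 | reported in [11] | 0.38 | 0.068 | 0.012 | 0.0022 |
| 17 | formula | 0.35 | 0.063 | 0.011 | 0.0021 |

*Example* 2. Take unitary matrices $T$ of growing order whose eigenvalues become uniformly distributed on the circle, and let $b$ be standard Gaussian. Each moment of $\mu/\|b\|^2$ converges in probability to the corresponding moment of the uniform measure. So (5) holds with $\gamma=1/2$, with probability tending to one.

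One may also append an arbitrary nonnormal block $A_1$ with $\|I-A_1\|\le\rho$, or put 99 percent of $\|b\|^2$ on an eigenvector for $1-\rho$. As long as a fixed fraction of $\|b\|^2$ stays in the original part, only $\gamma$ changes. In the second case $b$ is already close to the wanted eigenvector, and the method still never converges to it.

*Example* 3. For $m=21$ and $k=4$ we have $4m+2k=92$. So Theorem 3(b) applies to both of Morgan's matrices, including the one of order $100$ on which his experiment succeeded. Each has a nonempty open set of real right-hand sides for which the convergence factor per run tends to $0.99^{21}$ and no eigenvector is found. The retained values are real, so the real implementation behaves in the same way.

*Example* 4. Suppose that every eigenvalue $1-\rho/z$ other than $1-\rho$ has $|\arg z|\ge\alpha$. We can take $\alpha=\pi/(2l)$ in Theorem 3(a) and $\alpha=2\pi/n$ in Theorem 3(b). At these eigenvalues,

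$$\Big|1-\frac{\lambda}{1+\rho}\Big|=\frac{\rho\,|1+z|}{1+\rho}\le\cos\frac\alpha2 .$$

So GMRES($m$) augmented with the single exact eigenvector for $1-\rho$ reduces the residual norm in each run by the factor $\cos^m(\alpha/2)$ or better. This bound is independent of $\rho$. With $k$ computed vectors, the limiting factor is $\rho^m$ on an open set of right-hand sides. The ratio of the two asymptotic rates is unbounded as $\rho\to1$, although there is only one small eigenvalue and it is well separated from the rest.

## 5. Conclusion.

The approximate eigenvectors in augmented restarted GMRES can stall permanently, even for a normal matrix with spectrum in the right half-plane. When $\|I-A\|\le\rho<1$ and $b$ satisfies the spreading condition (5), the discarded harmonic Ritz values tend to the center of the disk and the method converges at the Richardson rate. For shifted unitary matrices, $2m+k+1$ eigenvalues are enough to trap the method for an open set of right-hand sides.

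These results support Morgan's advice to monitor the eigenvector residual norms and release vectors that are not improving. Under the hypotheses of Theorem 1, no vector in any search space is accurate, so further runs will not help.

Some questions remain. We do not know the least order at which the right-hand side of Example 1 stalls, or whether the retained values in Theorem 1 always converge. Theorem 2 does not decide the case $\|M\|=1$. The open sets in Theorem 3 are sets of right-hand sides for a fixed matrix, and we make no claim about perturbations that move its eigenvalues off the circle.
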